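# Long Filtered-Error LMS Filters Under Slow Adaptation Need the Positive-Real Condition Unless the Step Size Is Exponentially Small

Claude

*Autonomous unpublished manuscript*

***Abstract*—Two stability tests are in use for filtered-error and filtered-x LMS algorithms. Feedback arguments require a cross-spectrum $a$ to have positive real part at all frequencies. Averaging theory requires only that a correlation matrix have its eigenvalues in the right half-plane. This paper determines which test governs the actual algorithm as the number of taps $M$ grows, for step sizes $\mu=o(1/(M\log^3M))$. The paths are FIR, and the input is a moving average of i.i.d. sub-Gaussian variables with finite Fisher information. We assume that $a$ is not real and that $\min\operatorname{Re}a\neq0$. No independence assumption is made on the regressors.**

**If $\log(1/\mu)=o(M)$, the almost-sure growth rate of the weight error is asymptotic to $-\mu\min\operatorname{Re}a$, whatever the eigenvalues are. A phase error beyond $90^\circ$ in any excited band therefore causes divergence. When the limiting eigenvalue test holds strictly and the frequency test fails, the critical step size is $e^{-2cM+o(M)}$, with $c$ given explicitly.**

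## I. INTRODUCTION

In active noise control and related applications, an adaptive filter observes its error only through a linear path. The path may be left uncompensated, as in filtered-error LMS, or compensated by an imperfect model, as in filtered-x LMS. A basic question is how much phase error the algorithm tolerates.

### A. Two Stability Tests

Rupp and Sayed [1] represented filtered-error LMS as a lossless system in a feedback loop and applied the small gain theorem. For a normalized step $\alpha$ and slowly varying regressor energy, their sufficient condition on the path $F$ is $\max_\omega|1-\alpha F(e^{j\omega})|<1$. Some $\alpha>0$ meets it exactly when $\operatorname{Re}F>0$ on the unit circle. The filtered-x counterpart is the $90^\circ$ rule [2], [3].

For broadband inputs this condition is generally regarded as conservative. Averaging theory and mean-weight analysis [4], [5] replace it by a test on the eigenvalues of a Toeplitz correlation matrix. That test can be passed although the phase is wrong in a whole band.

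The closest earlier study is by Fraanje, Verhaegen, and Elliott [6], who analyzed the averaged recursion of long filters through Toeplitz pseudospectra. They put the eigenvalue test in frequency-domain form, and found that positive realness is needed only to exclude an initial growth of the error.

### B. Contribution and Related Work

We show that in the unaveraged algorithm this growth never ends, unless the step size is exponentially small in the filter length. We find the limiting growth rate and the exact exponent of the critical step size, under assumptions A1) and A2) of Section II and for $\mu=o(1/(M\log^3M))$.

For example, take filtered-error LMS with white Gaussian input and path coefficients $(1,2)$. Every eigenvalue of the correlation matrix equals one. Nevertheless, a long filter with $\mu=M^{-2}$ diverges almost surely, and the critical step size is $4^{-M+o(M)}$.

The sensitivity of Toeplitz spectra to a single perturbation is well known [7]–[9]. Higham and Mao [10] conjectured, and D'Ambrosio, Guglielmi, and Scalone [11] proved, that exponentially small noise can destabilize a nonnormal test equation in mean square. Here the fluctuations cannot be chosen, since they come from the input in the delay line. The conclusion also concerns almost every trajectory, which does not follow from mean-square instability.

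The proof adds a weak probe signal of complex amplitude to the input, shows that it forces growth, and then removes it by potential theory. Bounding growth rates by complexification goes back to Herman [12] and to Sorets and Spencer [13]. We also adapt Mahler's coefficient inequality [14].

### C. Notation

Regressors are row vectors, and other vectors are columns. The symbols $T$ and $*$ denote transposition and conjugate transposition. The norm $\|\cdot\|$ is Euclidean or the induced one, and $\mathbf b_0,\dots,\mathbf b_{M-1}$ is the standard basis. Limits are taken as $M\to\infty$, possibly along a subsequence, and estimates are asserted for large $M$. Constants $C$ do not depend on $M$ or $\mu$.

## II. THE FILTERED-ERROR RECURSION

Fix nonzero real polynomials $F,G,H$ in the unit delay $z$, with $F(z)=\sum_lf_lz^l$. Let the integer $L$ exceed the sum of their degrees. Here $F$ is the error path, $G$ is its model, and $H$ shapes the input $u=H[\xi]$.

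**A1)** The innovations $\xi(i)$, $i\ge0$, are i.i.d. and sub-Gaussian, with mean zero and variance one. Their density $\phi$ is absolutely continuous, with $\int(\phi')^2/\phi<\infty$. For $i<0$, $\xi(i)=0$.

Gaussian laws and finite Gaussian mixtures are examples. With $\mathbf u_i=[u(i),\dots,u(i-M+1)]$ and $d(i)=\mathbf u_i\mathbf w+v(i)$, the algorithm is

$$\mathbf w_i=\mathbf w_{i-1}+\mu\,G[\mathbf u_i]^T\,F[d(i)-\mathbf u_i\mathbf w_{i-1}].\tag{1}$$

Filtered-error LMS is the case $G=1$. Put $\mathbf x_i=G[\mathbf u_i]$ and $\mathbf y_i=F[\mathbf u_i]$. The noiseless weight error, or the difference of any two solutions, obeys

$$\tilde{\mathbf w}_i=\tilde{\mathbf w}_{i-1}-\mu\mathbf x_i^Te(i),\qquad e(i)=\sum_lf_l\mathbf u_{i-l}\tilde{\mathbf w}_{i-l-1}.\tag{2}$$

The *state* is $(\tilde{\mathbf w}_i,\dots,\tilde{\mathbf w}_{i-L})$, measured by the largest norm of its blocks. We set $\tilde{\mathbf w}_i=\tilde{\mathbf w}_{-1}$ for $i<-1$. For $M\ge L$, step $i$ involves only $\xi(i-2M+1),\dots,\xi(i)$, and has norm at most

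$$1+\mu\|\mathbf x_i\|\sum_l|f_l|\,\|\mathbf u_{i-l}\|.\tag{3}$$

*Lemma 1:* There is a nonrandom $\lambda=\lambda(M,\mu)\in[-\infty,\infty)$ such that, almost surely, $i^{-1}$ times the logarithm of the state norm tends to $\lambda$ for every $\tilde{\mathbf w}_{-1}$ outside a proper subspace.

*Proof:* See Appendix A. ■

If $\lambda<0$, initial conditions are forgotten exponentially. If $\lambda>0$, then for any noise $v$, the initial weights for which (1) stays bounded lie in a proper affine subspace.

### A. The Averaged Description

Averaging replaces (2) by $\dot{\mathbf w}=-\mathbf T\mathbf w$ in the slow time $t=\mu i$, where

$$\mathbf T=[a_{m-n}]_{m,n=0}^{M-1},\qquad a(z)=\sum_ka_kz^k=F(z)H(z)G(1/z)H(1/z).\tag{4}$$

This matrix equals $\mathbb E\,\mathbf x_i^T\mathbf y_i$ for $i\ge2M$. On the unit circle, the argument of $a$ is the phase error of the model. The positive-real condition is $\gamma_0<0$, where

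$$\gamma_0=-\min_\omega\operatorname{Re}a(e^{j\omega}).\tag{5}$$

Write $a(z)=\sum_{k=-p}^qa_kz^k$ with $p,q\ge0$ minimal. For complex $s$, order the roots of $z^p(s+a(z))$ as $|z_1(s)|\le\dots\le|z_{p+q}(s)|$. Missing roots are placed at infinity, and we set $z_0=0$, $z_{p+q+1}=\infty$.

By the Schmidt–Spitzer theorem [15, Ch. 11], the spectrum of $-\mathbf T$ converges to $\Lambda=\{s:|z_p(s)|=|z_{p+1}(s)|\}$. The limiting eigenvalue test is therefore $\gamma_\infty<0$, where

$$\gamma_\infty=\max_{s\in\Lambda}\operatorname{Re}s\le\gamma_0.\tag{6}$$

### B. Comments on the Averaged Description

- i) Averaging lets $\mu\to0$ with $M$ fixed. The eigenvalue test does not say how small $\mu$ must be.
- ii) The gap between $\gamma_\infty$ and $\gamma_0$ comes from the nonnormality of $\mathbf T$. There is no gap when $a$ is real on the unit circle.

We exclude that case, and the borderline of the frequency test.

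**A2)** The function $a$ is not identically real on the unit circle, and $\gamma_0\ne0$.

In particular, $a$ is not purely imaginary there either. Assumptions A1) and A2) are in force from now on.

## III. THE GROWTH RATE OF LONG FILTERS

### A. Main Results

For $\gamma>\gamma_\infty$, define

$$c(\gamma)=\max_{\operatorname{Re}s\ge\gamma}\kappa(s),\qquad\kappa(s)=\max\{0,\ \log|z_p(s)|,\ -\log|z_{p+1}(s)|\}.\tag{7}$$

All step sizes below satisfy the slow-adaptation condition

$$\mu M\log^3M\to0.\tag{8}$$

*Theorem 1:* If (8) holds and $M^{-1}\log(1/\mu)\to0$, then $\lambda/\mu\to\gamma_0$.

*Theorem 2:* Let $\gamma_\infty<\gamma<\gamma_0$.

- a) If $M^{-1}\log(1/\mu)\to2c(\gamma)$, then $\lambda/\mu\to\gamma$.
- b) If $\liminf M^{-1}\log(1/\mu)>2c(\gamma)$, then $\limsup\lambda/\mu\le\gamma$.

*Theorem 3:* Fix a sequence $\bar\mu_M=o(1/(M\log^3M))$ and a number $\eta>0$.

- a) If $\gamma_0<0$, then for large $M$, $\lambda<0$ for all $0<\mu\le\bar\mu_M$.
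- b) If $\gamma_0>0$, there is $c_0>0$ such that, for large $M$, $\lambda>0$ for all $e^{-c_0M}\le\mu\le\bar\mu_M$.
- c) If $\gamma_\infty<0<\gamma_0$, then $c(0)>0$ and, for large $M$,

$$\lambda<0\ \text{ for }\ 0<\mu\le e^{-2(c(0)+\eta)M},\qquad\lambda>0\ \text{ for }\ e^{-2(c(0)-\eta)M}\le\mu\le\bar\mu_M.$$

### B. Interpretation

A correlation of the innovations at lag $k\ge1$ perturbs $\mathbf T$ in the direction

$$\mathbf E_k=[a_{m-n-k}+a_{m-n+k}]_{m,n=0}^{M-1}.\tag{9}$$

For $|k-M|\le L$, this matrix has rank at most $4L$ and connects the two ends of the filter.

*Lemma 2:* Suppose $\gamma_\infty<\gamma<\gamma_0$.

a) The function $c$ is continuous and strictly decreasing on $(\gamma_\infty,\gamma_0]$, and $c(\gamma_0)=0$.

b) There is an inner-product norm $|\cdot|_\gamma$ such that, with $D=e^{(c(\gamma)+o(1))M}$,

$$\|\mathbf w\|\le|\mathbf w|_\gamma\le D\|\mathbf w\|,\qquad|e^{-t\mathbf T}|_\gamma\le e^{\gamma t}\quad(t\ge0).\tag{10}$$

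c) There are $k$ with $|k-M|\le L$ and $t_1\in[1,CM]$ such that $\mathbf E_ke^{-t_1(\mathbf T+\gamma\mathbf I)}$ has spectral radius at least $e^{(c(\gamma)-o(1))M}$.

*Proof:* See Appendix B. ■

For $\gamma=\gamma_0$, (10) holds with the Euclidean norm and $D=1$, because $\operatorname{Re}\mathbf w^*\mathbf T\mathbf w\ge-\gamma_0\|\mathbf w\|^2$.

The lemma suggests the mechanism behind Theorem 3c). In the averaged system, a weight error travels along the taps, grows by about $e^{c(0)M}$, and leaves at the far end. Over one time constant, the actual input has an accidental correlation of order $\sqrt\mu$ at lags near $M$. This returns the error to the near end, with loop gain about $\sqrt\mu\,e^{c(0)M}$. The next two sections give the proofs.

## IV. A TIME-DOMAIN ANALYSIS

Put

$$\ell=\log(1/\mu),\qquad\varepsilon=\sqrt{\mu M\ell},\qquad n_0=\lceil M\ell\rceil.$$

Condition (8) gives $\ell\ge\log M$ and $\varepsilon\ell\to0$.

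### A. Averaging Over One Time Constant

We allow a complex sequence $\zeta$ in place of $\xi$ in (2), with no conjugations introduced. For an interval $J$, let $r_J(k)=\sum\zeta(i)\zeta(i+k)$, summed over $i,i+k\in J$. For a sequence $r$, write

$$\|r\|_\sharp=\max_\omega\Big|\sum_{|k|\le2M}r(k)e^{jk\omega}\Big|.$$

We use two conditions, each with a fixed constant $K$. The first is

$$\|(\zeta1_J)*b\|^2\le Kn_0\|b\|^2\tag{11}$$

for all intervals with $|J|\le2n_0$ and all $b$ supported on $2M$ consecutive indices. Here $*$ is convolution. Second, we say that $\zeta$ *has correlation $\bar r$ on $I$* if $\|\bar r\|_\sharp\le K$ and, for all intervals $J\subset I$,

$$\big\|r_J-|J|\bar r\big\|_\sharp\le K\big(\sqrt{M|J|\ell}+M\ell\big).\tag{12}$$

Let $\mathbf T_{\bar r}$ be the Toeplitz matrix of $a*\bar r$. Call a state *balanced* if no block has norm more than twice that of the current weight.

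*Lemma 3:* Let $\zeta$ satisfy (11) and have correlation $\bar r$ on $I$, where $n_0\le|I|\le2/\mu$. If a solution enters $I$ balanced with weight $\mathbf w$, it leaves balanced with a weight $\mathbf w'$ satisfying

$$\|\mathbf w'-e^{-\mu|I|\mathbf T_{\bar r}}\mathbf w\|\le C\varepsilon\|\mathbf w\|.\tag{13}$$

*Proof:* See Appendix C. ■

Consider consecutive intervals of this kind, starting at time zero. By induction, the weight at the start of each is an invertible linear function of $\tilde{\mathbf w}_{-1}$. Hence (13) defines a transition matrix within $C\varepsilon$ of the exponential.

Now take $\lceil t/\mu\rceil$ samples, $t\ge1$, with white correlation $\bar r=\delta_0$. Cut them into intervals of length comparable to $1/\mu$. Whenever (10) holds, multiplying the factors gives the transition

$$e^{\gamma t}\big(e^{-t(\mathbf T+\gamma\mathbf I)}+\boldsymbol\Delta\big),\qquad|\boldsymbol\Delta|_\gamma\le e^{CtD\varepsilon}-1.\tag{14}$$

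The resulting norm bound applies to any solution that enters balanced.

*Lemma 4:* Let $\mu^{-1}\le N\le\mu^{-7}$. Fix a frequency $\omega_0$ and a real $N\times N$ matrix $\mathbf P$ with $\|\mathbf P\|\le1$. For a suitable constant $K$, with probability at least $1-N^{-10}$, the following hold for all intervals $J\subset[0,N)$.

- i) $|\sum_{i\in J}\xi(i)e^{j\omega_0i}|\le K\sqrt{|J|\ell}$.
- ii) For $\zeta=\mathbf P\xi$, and for $\zeta=\xi+\theta\mathbf P\xi$ with any complex $|\theta|\le1$, the quantity $\|r_J-\mathbb Er_J\|_\sharp$ is bounded by the right side of (12).

*Proof:* Part i) follows from the sub-Gaussian tail bound and a union bound.

For ii), $\sum_{|k|\le2M}r_J(k)e^{jk\omega}=\zeta^T\mathbf B\zeta$, where $\mathbf B$ has entries $\cos\omega(i-i')$ for $i,i'\in J$ with $|i-i'|\le2M$. Thus $\|\mathbf B\|\le5M$ and $\|\mathbf B\|_F^2\le5M|J|$. The same bounds hold for $\mathbf{BP}$ and $\mathbf P^T\mathbf{BP}$.

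The Hanson–Wright inequality [16] states that $\xi^T\mathbf B\xi$ deviates from its mean by more than $C(\|\mathbf B\|_F\sqrt y+\|\mathbf B\|y)$ with probability at most $2e^{-y}$. Take $y$ a large multiple of $\ell$. Apply a union bound over the three matrices, all $J$, and $20M$ equally spaced frequencies. Bernstein's inequality for trigonometric polynomials extends the estimate to all frequencies. ■

For real $\zeta$, the left side of (11) is at most $\|r_J\|_\sharp\|b\|^2$. So, on this event, $\xi$ satisfies (11) and has correlation $\delta_0$.

### B. The Upper Bounds

Suppose (10) holds with $D\varepsilon\to0$ and $\log D=O(M)$. Take $t=M^2$ and $N=\lceil t/\mu\rceil$. By the ergodic theorem, $N\lambda$ is at most the expected logarithm of the norm of a stationary $N$-step state transition.

Every state of norm one is a difference of two balanced states of norm at most three: add and subtract $(2\mathbf b_0,0,\dots,0)$. On the event of Lemma 4, applied to $N+2M$ samples, (14) therefore bounds the transition norm by $CDe^{\gamma t+CtD\varepsilon}$. By (3) and the Cauchy–Schwarz inequality, the complementary event contributes at most $C\mu MN\cdot N^{-5}$ to the expectation. Thus $\limsup\lambda/\mu\le\gamma$.

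Taking $\gamma=\gamma_0$ and $D=1$ proves the upper bound in Theorem 1, and Theorem 3a). Lemma 2b) gives Theorem 2b). Applying the latter at levels slightly above $\gamma$ gives the upper bound in Theorem 2a).

### C. From a Finite Horizon to the Growth Rate

For a word $\zeta=(\zeta(0),\dots,\zeta(N-1))$ extended by zeros, recursion (2) stops after finitely many steps. Let $\boldsymbol\Phi(\zeta)$ map $\tilde{\mathbf w}_{-1}$ to the final weight. Its entries are polynomials of degree at most $4M$ in each variable, and $\boldsymbol\Phi(0)=\mathbf I$.

For a general matrix product, growth over a finite horizon may be transient. The next lemma limits that effect for (2).

*Lemma 5:* For a random word $\xi$ of any length $N$,

$$(N+40M)\lambda\ge\mathbb E\log\|\boldsymbol\Phi(\xi)\|-C(M^2+\ell).\tag{15}$$

*Proof:* See Appendix D. ■

### D. Removing a Probe

A *probe* is an almost surely nonzero real word $h$, supported on a fixed index set and determined by the innovations outside that set. Deterministic words qualify.

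*Lemma 6:* Let $\mu^{-1}\le N\le\mu^{-7}$. Let $\theta_0\in\mathbb C$ and positive $\theta_1,S,A,B$ satisfy $\theta_1\ge100|\theta_0|$, $|\theta_0|S\ge\ell$, and $|\log B|\le N^2$. Suppose that, with probability at least $1-N^{-10}$,

$$S/2\le\|h\|\le S,\qquad\|\boldsymbol\Phi(\xi+\theta_0h)\|\ge A,\qquad\max_{|\theta|\le\theta_1}\|\boldsymbol\Phi(\xi+\theta h)\|\le B.$$

Then, with $C$ depending only on $\phi$,

$$\mathbb E\log\|\boldsymbol\Phi(\xi)\|\ge\log\frac AM-C\,\frac{\log(|\theta_0|S)}{\log(\theta_1/|\theta_0|)}\,\log\frac{MB}A-1.\tag{16}$$

*Proof:* See Appendix E. ■

### E. Instability and the Small Gain Theorem

The last tool is a quantitative form of the standard fact that feedback of small gain cannot remove an instability.

*Lemma 7:* In an inner-product norm, let $\mathbf Z$ have rank at most $m$, spectral radius $r>0$, and norm at most $Qr$. There is $\epsilon_m>0$, depending only on $m$, such that $|\boldsymbol\Delta_l|\le\epsilon_mrQ^{-m}$ for all $l$ implies that

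$$(\mathbf Z+\boldsymbol\Delta_n)\cdots(\mathbf Z+\boldsymbol\Delta_1)$$

has spectral radius at least $(r/2)^n$.

*Proof:* Scale so that $r=1$. Choose $\rho\in(1/2,1)$ at distance at least $1/(4m)$ from the moduli of all eigenvalues. A monic polynomial $\chi$ of degree at most $m+1$, whose roots are eigenvalues or zero, annihilates $\mathbf Z$. Factoring $z\mathbf I-\mathbf Z$ out of $\chi(z)\mathbf I-\chi(\mathbf Z)$ gives $|(z\mathbf I-\mathbf Z)^{-1}|\le C_mQ^m$ on $|z|=\rho$.

Scale all $\boldsymbol\Delta_l$ by $\sigma\in[0,1]$. An eigenvalue $z^n$ of the product with $|z|=\rho$ would give a nonzero $n$-periodic solution of

$$z\mathbf v_{l+1}-\mathbf Z\mathbf v_l=\sigma\boldsymbol\Delta_l\mathbf v_l.$$

By the discrete Fourier transform, the operator on the left has an inverse of norm at most $C_mQ^m$. For $\epsilon_m<1/C_m$, no such solution exists. Hence an eigenvalue stays outside the circle of radius $\rho^n$ as $\sigma$ goes from $0$ to $1$. ■

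## V. THE LOWER BOUNDS

Both constructions use a word of $n=M^3$ periods. Each period has $\lceil t_1/\mu\rceil$ *free* samples, on which $h=0$, followed by $\lceil\tau/\mu\rceil$ *probed* samples. We will have $1\le t_1\le CM$ and $\tau=o(t_1)$. The length $N$ then satisfies $N\le\mu^{-7}$ and

$$\mu(N+40M)=nt_1(1+o(1)).\tag{17}$$

We work on the event of Lemma 4. The steps after the end of the word contribute a factor $\mathbf I+O(\varepsilon)$, by Lemma 3 with $\bar r=0$.

### A. A Tone: Proof of Theorem 1

Take $\tau=1$ and $t_1=\sqrt{\ell\min(M,1/\varepsilon)}$. Then $\ell/t_1$, $t_1/M$, and $t_1\varepsilon$ all tend to zero.

Choose $\omega_0\in[0,\pi]$ such that $\alpha=a(e^{-j\omega_0})$ has real part $-\gamma_0$. By A2), $\alpha\ne0$. Let $h(i)=\cos\omega_0i$ on the probed samples, and put $\mathbf v=M^{-1/2}[e^{j\omega_0m}]_{m=0}^{M-1}$. We treat $0<\omega_0<\pi$. At the endpoints, the tone has twice the power and the terms in $\bar{\mathbf v}$ below are omitted.

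*1) The free samples:* Let $\mathbf W=e^{-t_1(\mathbf T+\gamma_0\mathbf I)}$, so that $\|\mathbf W\|\le1$. By (14), their transition is $e^{\gamma_0t_1}(\mathbf W+o(1))$. We claim that

$$\mathbf v^*\mathbf W=\psi\mathbf v^*+o(1),\qquad\psi=e^{-t_1(\alpha+\gamma_0)},\quad|\psi|=1.\tag{18}$$

The matrix $\mathbf S=\bar\alpha\mathbf I-\mathbf T^*$ is bounded and banded, and $\mathbf S\mathbf v$ is supported within $L$ places of the two ends. Truncating the exponential series at order $Ct_1$ shows that, outside $O(t_1)$ end entries, $e^{t_1\mathbf S}\mathbf v$ equals $\mathbf v$ up to an error of norm $O(e^{-t_1})$. This middle part has norm $1-o(1)$. Since $\|e^{t_1\mathbf S}\|\le1$, the end part is $o(1)$, which proves (18).

*2) The probed samples:* Let $M|\theta|^2$ be bounded. Young's inequality gives (11) for $\theta h$, and hence for $\xi+\theta h$.

On a probed interval $J$, the tone has correlation sums $\frac12|J|\cos\omega_0k+O(M)$ for $|k|\le2M$. By Lemma 4i), the cross terms contribute $O(|\theta|M\sqrt{|J|\ell})$ to (12). So the correlation is $\delta_0(k)+\frac12\theta^2\cos\omega_0k$, and

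$$\mathbf T_{\bar r}=\mathbf T+\sigma(\alpha\mathbf v\mathbf v^*+\bar\alpha\bar{\mathbf v}\bar{\mathbf v}^*),\qquad\sigma=M\theta^2/4.$$

At the endpoints, $\sigma=M\theta^2$.

*3) One period:* The quantities $\mathbf T\mathbf v-\alpha\mathbf v$, $\mathbf T^*\mathbf v-\bar\alpha\mathbf v$, and $\mathbf v^*\bar{\mathbf v}$ tend to zero. Lemma 3 and (18) therefore give the period transition $e^{\gamma_0t_1}(\mathbf Z+\boldsymbol\Delta)$, where

$$\mathbf Z=\psi e^{-(1+\sigma)\alpha}\mathbf v\mathbf v^*+\bar\psi e^{-(1+\sigma)\bar\alpha}\bar{\mathbf v}\bar{\mathbf v}^*,$$

$$\boldsymbol\Delta=e^{-\mathbf T}(\mathbf I-\mathbf v\mathbf v^*-\bar{\mathbf v}\bar{\mathbf v}^*)\mathbf W+o(1).$$

Thus $\|\boldsymbol\Delta\|\le e^{\gamma_0}+o(1)$. The norm and spectral radius of $\mathbf Z$ both tend to $r=\max\{|e^{-(1+\sigma)\alpha}|,|e^{-(1+\sigma)\bar\alpha}|\}$.

Since $\alpha\neq0$, a fixed complex $\sigma$ makes $r>4$ and large enough for Lemma 7 with $m=Q=2$. Let $\theta_0$ be a corresponding amplitude, and put $\theta_1=100|\theta_0|$. The hypotheses of Lemma 6 hold with

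$$A=\tfrac12e^{\gamma_0t_1n},\qquad B=C^ne^{\gamma_0t_1n},\qquad S=\|h\|.$$

Here $|\theta_0|S$ is of order $M/\sqrt\mu$, so its logarithm is $O(\ell)$. Consequently,

$$\mathbb E\log\|\boldsymbol\Phi(\xi)\|\ge n(\gamma_0t_1-C\ell).$$

Now (15), (17), and $\ell=o(t_1)$ give $\liminf\lambda/\mu\ge\gamma_0$. ■

### B. An Echo: Proof of Theorem 2a)

Write $c=c(\gamma)$, so that $\varepsilon=e^{-(c+o(1))M}$. Fix $0<\delta<c/5$, and choose $\gamma'\in(\gamma,\gamma_0)$ with $c(\gamma')=c-\delta$. Take the norm, the lag $k$, and the time $t_1$ of Lemma 2 at level $\gamma'$. Then $D=e^{(c-\delta+o(1))M}$. Put

$$\mathbf W=e^{-t_1(\mathbf T+\gamma'\mathbf I)},\qquad\tau=e^{-\delta M},\qquad\theta_0=e^{-(c-3\delta)M},\qquad\theta_1=1.$$

Cut each probed segment into consecutive runs of length $k$, the last possibly shorter. Set $h(i)=\xi(i-k)$ on the even-numbered runs, and $h(i)=0$ elsewhere. This is a probe of the form $\mathbf P\xi$ with $\|\mathbf P\|\le1$.

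The even runs occupy $|J|/2+O(M)$ places of any probed interval $J$. By Lemma 4, $h$ satisfies (11), and so does $\xi+\theta h$ for $|\theta|\le1$. On a probed segment, the latter has correlation $(1+\theta^2/2)\delta_0+(\theta/2)(\delta_k+\delta_{-k})$. Hence

$$\mathbf T_{\bar r}=(1+\theta^2/2)\mathbf T+(\theta/2)\mathbf E_k.$$

Lemma 4 also gives $\|h\|^2=(1+o(1))n\tau/(2\mu)$. We may thus take $S=e^{(c-\delta/2+o(1))M}$.

At $\theta=\theta_0$, the probed transition is, in the Euclidean norm,

$$e^{-\tau\mathbf T}-\tfrac12\theta_0\tau\mathbf E_k+O(\varepsilon+\theta_0\tau^2+\theta_0^2\tau).$$

Our choices give

$$D\varepsilon=e^{-\delta M+o(M)},\qquad D\theta_0\tau=e^{\delta M+o(M)},\qquad\theta_0\le\tau.$$

In $|\cdot|_{\gamma'}$, the probed transition therefore differs from $-\frac12\theta_0\tau\mathbf E_k$ by at most $e^{o(M)}$. By (14), the free transition divided by $e^{\gamma't_1}$ differs from $\mathbf W$ by at most $e^{-\delta M+o(M)}$. Also $|\mathbf W|_{\gamma'}\le1$. So each period has transition

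$$e^{\gamma't_1}(\mathbf Z+\boldsymbol\Delta),\qquad\mathbf Z=-\tfrac12\theta_0\tau\mathbf E_k\mathbf W,\qquad|\boldsymbol\Delta|_{\gamma'}\le e^{o(M)}.$$

The rank of $\mathbf Z$ is at most $4L$. By Lemma 2, its norm and spectral radius are both $e^{\delta M+o(M)}$. Lemma 7 applies with $Q=e^{o(M)}$, and we may take $A=\frac12e^{\gamma't_1n}$.

For $|\theta|\le1$, the matrices $\mathbf T_{\bar r}$ are uniformly bounded. Lemma 3 thus allows $B=e^{C_1t_1n}$, with $C_1$ independent of $\delta$. Finally,

$$\frac{\log(\theta_0S)}{\log(\theta_1/\theta_0)}\to\frac{5\delta/2}{c-3\delta}.$$

Equations (15)–(17) give $\liminf\lambda/\mu\ge\gamma'-C_2\delta/c$, with $C_2$ independent of $\delta$. Let $\delta\to0$. ■

### C. Proof of Theorem 3

Part a) was proved in Section IV-B. If b) failed, there would be a sequence with $\lambda\le0$, $\mu\le\bar\mu_M$, and $\ell/M\to0$. This contradicts Theorem 1.

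For c), Lemma 2a) gives $c(0)>0$. Choose $\gamma\in(\gamma_\infty,0)$ with $c(\gamma)<c(0)+\eta$. Theorem 2b) then gives the stable range.

Along any sequence in the other range, a subsequence of $\ell/(2M)$ converges either to $0$ or to $c(\gamma)$ for some $\gamma\in(0,\gamma_0)$. By Theorem 1 or 2a), $\lambda/\mu$ has a positive limit along that subsequence. So there is no sequence of counterexamples. ■

## VI. EXAMPLES

Consider filtered-error LMS with white input, so that $G=H=1$ and $a=F$. Let $F$ be nonconstant, with $\gamma_0\ne0$. The matrix $\mathbf T$ is triangular, and all its eigenvalues equal $f_0$. Averaging predicts $\lambda/\mu\approx-f_0$.

Here $p=0$, and $e^{-c(\gamma)}$ is the least modulus of a point with $\operatorname{Re}F(z)\le-\gamma$, for $\gamma_\infty<\gamma<\gamma_0$. Theorem 2 becomes

$$\mu=\rho^{2M},\quad0<\rho<1\qquad\Longrightarrow\qquad\frac\lambda\mu\to-\min_{|z|=\rho}\operatorname{Re}F(z).$$

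The step size thus selects a circle on which positive realness is tested. Averaging theory corresponds to the center of the disk, and the feedback test to its boundary. If $f_0>0$ and $\operatorname{Re}F$ is negative somewhere on the unit circle, the critical step size is

$$\rho_*^{\,2M+o(M)},\qquad\rho_*=\min\{|z|:\operatorname{Re}F(z)\le0\}.$$

1) For $F=1+2z$, we have $\rho_*=1/2$. Under the conditions of Theorem 1, $\lambda/\mu\to+1$, whereas averaging predicts $-1$.

2) For the uncompensated delay $F=z$, the matrix $\mathbf T$ is nilpotent and the eigenvalue test is inconclusive. The contraction test also fails [1]. We obtain divergence, with $\lambda/\mu\to\rho$ when $\mu=\rho^{2M}$, and $\lambda/\mu\to1$ under Theorem 1.

3) The path $F=1-1.2z+0.72z^2$ used in [1] has $\operatorname{Re}F(e^{j\omega})=0.03+(1.2\cos\omega-0.5)^2$. Under Theorem 1, $\lambda/\mu\to-0.03$. The filter is stable, but its asymptotic decay is about 33 times slower than the eigenvalues indicate.

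## VII. CONCLUDING REMARKS

Under A1), A2), and (8), the frequency condition obtained from deterministic feedback arguments decides the stability of long filters on almost every input record. It can be relaxed only at exponentially small step sizes. The limiting rates depend on the input only through its spectrum.

The results are asymptotic in $M$ with the paths fixed, and we have not estimated the length at which they become accurate. Step sizes of order $1/M$, normalized updates, and discrete-valued innovations are not covered.

## APPENDIX A: PROOF OF LEMMA 1

Let $\boldsymbol\Theta_i$ map $\tilde{\mathbf w}_{-1}$ to the state at time $i$. After time $2M$, the steps are stationary and ergodic, and the logarithm of (3) is integrable. By the multiplicative ergodic theorem [17], almost surely every state has a growth rate, and the states of rate at most $x$ form a subspace. Hence $\lambda=\lim i^{-1}\log\|\boldsymbol\Theta_i\|$ exists and is the rate outside a proper subspace.

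The event $\{\lambda\le x\}$ says that the range of $\boldsymbol\Theta_{n+2M}$ lies in a subspace determined by $\{\xi(i):i>n\}$. Given those variables, this is a system of polynomial equations in $\xi(0),\dots,\xi(n)$. Its conditional probability is zero or one. The event is thus independent of every initial segment, so its probability is zero or one. ■

## APPENDIX B: PROOF OF LEMMA 2

We use two classical facts [15, Chs. 2 and 3]. Suppose a Laurent polynomial $b$ has no zeros and winding number zero on the unit circle. Then its Toeplitz matrices $\mathbf T_M(b)$ have uniformly bounded inverses for large $M$. Also, $M^{-1}\log|\det\mathbf T_M(b)|$ tends to the mean of $\log|b|$ on the circle.

Conjugation by $\operatorname{diag}(\rho^m)$ changes $b(z)$ into $b(\rho z)$. For $b=s+a$, the hypotheses then hold exactly when $|z_p(s)|<\rho<|z_{p+1}(s)|$.

*Part a):* The function $\kappa$ is continuous off $\Lambda$. It vanishes outside the convex hull of the curve $-a(e^{j\omega})$. Hence $c$ is continuous and $c(\gamma_0)=0$.

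Suppose $s\notin\Lambda$ and $|z_{p+1}(s)|\le1$. For small $\eta>0$, the nearby point $s'=-a((1-\eta)z_{p+1}(s))$ has $p+1$ roots of modulus at most $(1-\eta)|z_{p+1}(s)|$. So $\kappa(s')>\kappa(s)$. The case $|z_p(s)|\ge1$ is symmetric.

Applied at a rightmost point of the curve, this gives $c(\gamma)>0$ for $\gamma<\gamma_0$. It also shows that the maximum in (7) is attained only on $\operatorname{Re}s=\gamma$. Strict monotonicity follows.

*Part b):* For each $s$ with $\operatorname{Re}s\ge\gamma$, choose an admissible $\rho$ with $|\log\rho|$ arbitrarily close to $\kappa(s)$. The bound on the conjugated inverse persists in a neighborhood of $s$. Compactness, together with the trivial estimate for large $|s|$, gives

$$\|(s\mathbf I+\mathbf T)^{-1}\|\le\frac{e^{(c(\gamma)+o(1))M}}{1+|s|},\qquad\operatorname{Re}s\ge\gamma.$$

Set $|\mathbf w|_\gamma^2=C\int_0^\infty\|e^{-t(\mathbf T+\gamma\mathbf I)}\mathbf w\|^2dt$. Since $\mathbf T$ is bounded, a fixed $C$ ensures $|\mathbf w|_\gamma\ge\|\mathbf w\|$. Plancherel's theorem gives the upper bound in (10), and shifting the integral gives the semigroup bound.

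*Part c):* Fix a small $\eta>0$ and a point $s$ with $\operatorname{Re}s>\gamma$ and $\kappa(s)>c(\gamma)-\eta>0$. Transposition replaces $a(z)$ by $a(1/z)$ and preserves the traces below. So we may assume $\kappa(s)=-\log|z_{p+1}(s)|$, which forces $q\ge1$.

Let $b=s+a$ and $\mathbf R=(s\mathbf I+\mathbf T)^{-1}$. An admissible $\rho$ is less than one, and $|R_{nm}|\le C\rho^{m-n}$. Thus the entries above the diagonal are bounded.

First suppose that the exponents occurring in $a$ have greatest common divisor one. For $k=M-1+q$, (9) gives

$$\operatorname{tr}(\mathbf E_k\mathbf R)=a_qR_{M-1,0}+O(1).$$

We may move $s$ slightly so that the roots have distinct moduli. Otherwise, two distinct analytic branches would have a ratio of modulus one on an open set. That ratio would be a constant $\vartheta\ne1$ with $a(\vartheta z)\equiv a(z)$, which is impossible.

By Jensen's formula, the geometric mean of $|b|$ on an admissible circle is $|a_q|\prod_{l>p}|z_l|$. The symbol $b/z$ has winding number zero between $|z_{p+1}|$ and $|z_{p+2}|$, where its geometric mean is $|a_q|\prod_{l>p+1}|z_l|$. Cramer's rule now yields

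$$|R_{M-1,0}|=\frac{|\det\mathbf T_{M-1}(b/z)|}{|\det\mathbf T_M(b)|}=e^{(\kappa(s)+o(1))M}.$$

If the divisor is $d>1$, write $a(z)=\tilde a(z^d)$. Grouping indices modulo $d$ splits $\mathbf T$ into Toeplitz matrices of $\tilde a$, of size $M'=\lceil M/d\rceil$ or $M'-1$. Take $k=d(M'-1)+q$. Up to $O(1)$, the trace is $a_q$ times the corner entry of an inverse block of size $M'$, times the number of such blocks. The roots for $\tilde a$ are $d$th powers of those for $a$, so the exponent is unchanged.

In both cases $|k-M|\le L$, and

$$\operatorname{tr}(\mathbf E_k\mathbf R)=\int_0^\infty e^{-(s-\gamma)t}\operatorname{tr}\big(\mathbf E_ke^{-t(\mathbf T+\gamma\mathbf I)}\big)\,dt.$$

Choose $k$ with $|k-M|\le L$ and $t=t_1\ge0$ to maximize the modulus of the last trace. Since $\eta$ is arbitrary, the maximum is at least $e^{(c(\gamma)-o(1))M}$. The spectral radius is at least this maximum divided by $4L$.

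Boundedness of $\mathbf T$ forces $t_1\ge1$. Part b), applied at a slightly lower level, forces $t_1\le CM$. ■

## APPENDIX C: PROOF OF LEMMA 3

By (11), any matrix made of at most $n_0$ consecutive rows $\mathbf u_i$, $\mathbf x_i$, or $\mathbf y_i$ has norm at most $C\sqrt{n_0}$. This remains true if $\zeta$ is truncated to an interval.

Let $J\subset I$. If $\zeta$ is replaced by $\zeta1_J$, the sum of $\mathbf x_i^T\mathbf y_i$ over all $i$ is exactly the Toeplitz matrix of $a*r_J$. It differs from the original sum over $J$ only through the first $2M$ indices of $J$ and the $2M$ indices after $J$. These contribute $O(n_0)$. Hence (12) gives

$$\mu\Big\|\sum_{i\in J}\mathbf x_i^T\mathbf y_i-|J|\mathbf T_{\bar r}\Big\|\le C\varepsilon.\tag{19}$$

Cut $I$ into blocks of length $n_0$, the last possibly shorter, and put $\beta=\mu n_0\le2\varepsilon^2$. Consider a block with data matrices $\mathbf U,\mathbf X,\mathbf Y$ and starting weight $\hat{\mathbf w}$. Suppose the $L$ preceding weights are within $\delta\|\hat{\mathbf w}\|$ of $\hat{\mathbf w}$, with $\delta\le3$. The errors in the block satisfy

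$$\mathbf e=\mathbf Y\hat{\mathbf w}-\mu\mathbf F\operatorname{low}(\mathbf U\mathbf X^T)\mathbf e+\mathbf r,\qquad\|\mathbf r\|\le C\delta\sqrt{n_0}\,\|\hat{\mathbf w}\|.$$

Here $\mathbf F$ is the convolution matrix of $F$, "low" is the strictly lower triangular part, and $\mathbf r$ collects the terms from before the block.

Dyadic splitting writes the triangular part of a matrix as a sum of at most $\lceil\log_2n_0\rceil$ direct sums of its submatrices. The matrix multiplying $\mathbf e$ on the right thus has norm at most $C\beta\ell\le C\varepsilon$. It follows that

$$\|\mathbf e-\mathbf Y\hat{\mathbf w}\|\le C(\varepsilon+\delta)\sqrt{n_0}\,\|\hat{\mathbf w}\|.$$

All weights in the block are therefore within $C\beta\|\hat{\mathbf w}\|$ of $\hat{\mathbf w}$. The last one equals

$$(\mathbf I-\mu\mathbf X^T\mathbf Y)\hat{\mathbf w}+O\big(\beta(\varepsilon+\delta)\|\hat{\mathbf w}\|\big).$$

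We may take $\delta=3$ in the first block and $\delta=C\beta$ afterward. In particular, the final state is balanced.

There are at most $3/\beta$ blocks. So the starting weights have norm and total variation at most $C\|\mathbf w\|$, and the remainders sum to $O(\varepsilon\|\mathbf w\|)$. Summation by parts with (19) replaces each $\mathbf X^T\mathbf Y$ by the block length times $\mathbf T_{\bar r}$, at a cost of $O(\varepsilon\|\mathbf w\|)$ in every partial sum. What remains is Euler's scheme for $\dot{\mathbf w}=-\mathbf T_{\bar r}\mathbf w$, with steps at most $\beta$. Gronwall's inequality gives (13). ■

## APPENDIX D: PROOF OF LEMMA 5

*1) A coefficient inequality:* Let $P$ be a polynomial in $m$ innovations, of degree at most $d$ in each. For any nonzero coefficient $P_0$,

$$\big\|\log^+(|P_0|/|P|)\big\|_{L^2}\le Cmd.\tag{20}$$

For $m=1$, write $P=b\prod(\xi-z_l)$. Then $|P_0|\le2^d|b|\prod\max(1,|z_l|)$. Since $\phi$ is bounded, combining the density bound with Chebyshev's inequality gives

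$$\mathbb P\{|\xi-z|\le t\max(1,|z|)\}\le Ct^{2/3},\qquad0<t\le\tfrac12,$$

uniformly in $z\in\mathbb C$. Summing over the roots proves (20) for $m=1$. In general, extract the coefficient one variable at a time and add the estimates.

*2) Matrix units:* We claim that every $\mathbf b_m\mathbf b_n^T$ is a linear combination of products of at most nine matrices $\mathbf E_k$, $1\le k\le2M$, with coefficients of total modulus at most $C^M$.

Let $d=\max\{|l|:a_l\ne0\}\ge1$ and $\mathbf B=\mathbf b_0\mathbf b_{M-1}^T$. Then

$$\mathbf X:=\mathbf E_{M-1+d}=a_d\mathbf B+a_{-d}\mathbf B^T.$$

If one coefficient vanishes, this gives a corner unit. Otherwise $\mathbf X^2=a_da_{-d}\boldsymbol\Pi$, where $\boldsymbol\Pi$ projects onto $\mathbf b_0$ and $\mathbf b_{M-1}$. Moreover,

$$\boldsymbol\Pi\mathbf E_{M-1+l}\boldsymbol\Pi=a_l\mathbf B+a_{-l}\mathbf B^T,\qquad|l|\le d.$$

The pairs $(a_l,a_{-l})$ span $\mathbb R^2$. Otherwise $a_{-l}=\pm a_l$ for all $l$ with a common sign, contrary to A2). So a corner unit is always obtained with at most five factors.

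For $k>d$, the vector $\mathbf E_k\mathbf b_0$ has entries $a_{m-k}$. These vectors form a banded triangular system. Back substitution produces every $\mathbf b_m$ with $m>2d$, using coefficients of total modulus at most $C^M$. Likewise, the vectors $\mathbf E_k\mathbf b_{M-1}$ produce every $\mathbf b_m$ with $m<M-1-2d$.

Thus at most two factors lead from either end to any basis vector. The same holds for rows, which proves the claim.

*3) Joining words:* If words are separated by at least $2M$ zeros, their matrices $\boldsymbol\Phi$ multiply. The quadratic part of $\boldsymbol\Phi$ is $-\mu\sum_i\mathbf x_i^T\mathbf y_i$. Hence the coefficient of $\xi(m)\xi(m+k)$ in $\boldsymbol\Phi$ is $-\mu\mathbf E_k$.

Divide a long random word into $n$ words of length $N$, separated by gaps of length $40M$. Condition on these $n$ words, with matrices $\boldsymbol\Phi_1,\dots,\boldsymbol\Phi_n$. Regard the total matrix as a polynomial in the gap variables.

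Each gap has room for nine windows of length $2M+1$, with $2M$ places between consecutive windows and at both ends. Choose the monomial $1$ or $\xi(m)\xi(m+k)$ in each window. The resulting coefficients include all products

$$\boldsymbol\Phi_n\mathbf X_{n-1}\boldsymbol\Phi_{n-1}\cdots\mathbf X_1\boldsymbol\Phi_1$$

in which each $\mathbf X_l$ is a product of at most nine matrices $-\mu\mathbf E_k$.

If the $\mathbf X_l$ were matrix units joining the largest entries of the $\boldsymbol\Phi_l$, one entry of this product would have modulus at least $\prod_l(\|\boldsymbol\Phi_l\|/M)$. By part 2), some entry of the total matrix therefore has a coefficient of modulus at least

$$(C^{-M}\mu^9)^n\prod_l\big(\|\boldsymbol\Phi_l\|/M\big).$$

Apply (20) to the fewer than $40Mn$ gap variables, with $d=4M$. This gives

$$\mathbb E\log\|\boldsymbol\Phi_{\rm total}\|\ge n\big[\mathbb E\log\|\boldsymbol\Phi_1\|-C(M^2+\ell)\big].$$

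Let $i$ be the last index of the long word. By (3), the left side is at most $\mathbb E\log\|\boldsymbol\Theta_i\|$ plus a quantity independent of $n$. Also by (3), the positive parts of $i^{-1}\log\|\boldsymbol\Theta_i\|$ are bounded in $L^2$. Fatou's lemma gives $\limsup i^{-1}\mathbb E\log\|\boldsymbol\Theta_i\|\le\lambda$. Letting $n\to\infty$ proves (15). ■

## APPENDIX E: PROOF OF LEMMA 6

*1) One variable:* Let $R\ge2$ and $R'\ge8R$. Let a polynomial $P$ satisfy $|P|\le B$ on $|z|\le R'$, and $|P(z_*)|\ge A'>0$ at some $|z_*|\le R$. Let $g$ be a real random variable with density at most $V$, where $V\ge1$. We show that

$$\mathbb E\Big[1_{|g|\le R}\log\frac B{|P(g)|}\Big]\le\Big(1+C\frac{\log(VR)}{\log(R'/R)}\Big)\log\frac B{A'}.\tag{21}$$

By the Poisson–Jensen formula, $\log(B/|P|)$ is a nonnegative harmonic function plus the nonnegative terms

$$\mathcal G(z,w)=\log\left|\frac{R'^2-z\bar w}{R'(z-w)}\right|,$$

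one for each zero $w$ in the disk. It suffices to compare each term with its value at $z_*$.

For the harmonic term, and for zeros with $|w|\ge\sqrt{RR'}$, Harnack's inequality gives the factor $1+C\sqrt{R/R'}$ on $|z|\le R$. For the other zeros, $\mathcal G(z_*,w)\ge\frac14\log(R'/R)$. For these, and $|g|\le R$,

$$\mathcal G(g,w)-\mathcal G(z_*,w)\le C+\log\big(1+2R/|g-w|\big).$$

The right side has expectation at most $C\log(VR)$. Summing proves (21).

*2) The coordinate along the probe:* Put $\hat h=h/\|h\|$, $g=\sum_i\hat h(i)\xi(i)$, and $\xi^\circ=\xi-g\hat h$. The probe is a function of $\xi^\circ$.

Condition on the innovations that determine $h$, and let $f$ be the joint density of the others. On almost every line parallel to $\hat h$, the supremum of $f$ is at most the integral of $|\partial_{\hat h}f|$ along that line. Hence the supremum $V_0$ of the conditional density of $g$ given $\xi^\circ$ satisfies

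$$\mathbb EV_0\le\mathbb E\Big|\sum_i\hat h(i)\frac{\phi'}\phi(\xi(i))\Big|\le\Big(\int\frac{(\phi')^2}\phi\Big)^{1/2}.$$

In particular, $\mathbb E\log\max(1,V_0)\le C$. Also, $g$ is sub-Gaussian, so $\mathbb P\{|g|>|\theta_0|S\}\le2e^{-\ell^2/C}\le N^{-10}$.

*3) Conclusion:* Put $R=2|\theta_0|S$ and $R'=\theta_1S/4$. Call $\xi^\circ$ *good* if the three inequalities assumed in the lemma hold at $\xi^\circ+g_0\hat h$ for some real $|g_0|\le|\theta_0|S$. The event $\Omega=\{\xi^\circ\text{ good},\ |g|\le R\}$ has probability at least $1-2N^{-10}$.

For good $\xi^\circ$, let $P(z)$ be the entry of $\boldsymbol\Phi(\xi^\circ+z\hat h)$ that is largest at $z_*=g_0+\theta_0\|h\|$. It satisfies the hypotheses of (21) with $A'=A/M$. Averaging over $\xi^\circ$ gives

$$\mathbb E\Big[1_\Omega\log\frac B{\|\boldsymbol\Phi(\xi)\|}\Big]\le\Big(1+C\frac{\log(|\theta_0|S)}{\log(\theta_1/|\theta_0|)}\Big)\log\frac{MB}A.$$

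The $(0,0)$ entry of $\boldsymbol\Phi$ has constant coefficient one. By (20) and the Cauchy–Schwarz inequality, the complement of $\Omega$ contributes at most $C(N^2+NM)N^{-5}\le1$. Adding the two estimates gives (16). ■

## REFERENCES

[1] M. Rupp and A. H. Sayed, "A time-domain feedback analysis of filtered-error adaptive gradient algorithms," *IEEE Trans. Signal Processing*, vol. 44, 1996.

[2] D. R. Morgan, "An analysis of multiple correlation cancellation loops with a filter in the auxiliary path," *IEEE Trans. Acoust., Speech, Signal Processing*, vol. 28, 1980.

[3] A. K. Wang and W. Ren, "Convergence analysis of the multi-variable filtered-X LMS algorithm with application to active noise control," *IEEE Trans. Signal Processing*, vol. 47, 1999.

[4] B. D. O. Anderson *et al.*, *Stability of Adaptive Systems: Passivity and Averaging Analysis*. Cambridge, MA: MIT Press, 1986.

[5] O. J. Tobias, J. C. M. Bermudez, and N. J. Bershad, "Mean weight behavior of the filtered-X LMS algorithm," *IEEE Trans. Signal Processing*, vol. 48, 2000.

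[6] R. Fraanje, M. Verhaegen, and S. J. Elliott, "Robustness of the filtered-X LMS algorithm—Part I: Necessary conditions for convergence and the asymptotic pseudospectrum of Toeplitz matrices," *IEEE Trans. Signal Processing*, vol. 55, no. 8, 2007.

[7] L. Reichel and L. N. Trefethen, "Eigenvalues and pseudo-eigenvalues of Toeplitz matrices," *Linear Algebra Appl.*, vols. 162–164, 1992.

[8] E. B. Davies and M. Hager, "Perturbations of Jordan matrices," arXiv:math/0612158.

[9] A. Basak, E. Paquette, and O. Zeitouni, "Regularization of non-normal matrices by Gaussian noise—The banded Toeplitz and twisted Toeplitz cases," arXiv:1712.00042.

[10] D. J. Higham and X. Mao, "Nonnormality and stochastic differential equations," *BIT Numer. Math.*, vol. 46, 2006.

[11] R. D'Ambrosio, N. Guglielmi, and C. Scalone, "Destabilising nonnormal stochastic differential equations," *Discrete Contin. Dyn. Syst. Ser. B*, vol. 28, 2023.

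[12] M. R. Herman, "Une méthode pour minorer les exposants de Lyapounov et quelques exemples montrant le caractère local d'un théorème d'Arnold et de Moser sur le tore de dimension 2," *Comment. Math. Helv.*, vol. 58, 1983.

[13] E. Sorets and T. Spencer, "Positive Lyapunov exponents for Schrödinger operators with quasi-periodic potentials," *Commun. Math. Phys.*, vol. 142, 1991.

[14] K. Mahler, "On some inequalities for polynomials in several variables," *J. London Math. Soc.*, vol. 37, 1962.

[15] A. Böttcher and S. M. Grudsky, *Spectral Properties of Banded Toeplitz Matrices*. Philadelphia, PA: SIAM, 2005.

[16] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-Gaussian concentration," *Electron. Commun. Probab.*, vol. 18, 2013.

[17] D. Ruelle, "Ergodic theory of differentiable dynamical systems," *Publ. Math. IHÉS*, vol. 50, 1979.
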